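# Sharp Bounds on Communication and Shared Randomness for the Metric-Private Laplace Mechanism via the Hilbert Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Known methods that realize the Laplace mechanism on real data exactly, with a finite message and metric privacy against the decoder, use unlimited shared randomness. We show that this cannot be avoided, and we find the cost of limiting it.

On a bounded metric space, we characterize the private mechanisms that can be realized exactly, with decoder privacy, when finitely many bits are sent or shared. For data in a ball and additive noise with a log-Lipschitz density, the condition is that the density is continuously differentiable. Hence Laplace noise is impossible at every finite level of decoder privacy.

We then determine the expected number of sent plus shared bits needed to approach the Laplace mechanism. Let the data entries be i.i.d. with a continuous positive density on a fixed bounded interval, and let the decoder's privacy budget be a fixed multiple $\ell\ge1$ of the budget of the Laplace mechanism. For an explicit constant $\kappa\le1/\ell^2$, releasing a scalar within $\gamma$ of the optimal mean squared error takes $(\kappa/2+o(1))\log(1/\gamma)$ bits. Simulating $n$ entries within a fixed total variation distance $\delta$ takes $((1-\delta)\kappa/3+o(1))\,n\log n$ bits. Exact simulation for data rounded to a grid of step $r$ takes $(\kappa+o(1))\log(1/r)$ bits per entry.

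## 1. Introduction

The Laplace mechanism [2] is the basic way to obtain metric privacy [3], and it has optimal utility for bounded scalar data [4]. Its output is a real number, so it must be compressed before transmission.

Shahmiri, Ling and Li [1] considered a user who sends a message to a decoder, which then writes a noisy version of the data into a database. Their dyadic quantized Laplace (DQL) mechanism gives the database exactly the $\epsilon\cdot d$-private Laplace mechanism. Everything the decoder sees is $\ell\epsilon\cdot d$-private, for any chosen $\ell>1$, and the message has $O(1)$ bits per bounded entry. The Poisson private representation [5] later gave exact simulation of general mechanisms for $\ell>2$. Both methods assume unlimited shared randomness, to be replaced in practice by a pseudorandom generator with a short seed.

Without decoder privacy, this assumption is only a convenience. Li and El Gamal [8] generate exact Laplace noise remotely using $O(1)$ bits per entry and no shared randomness. For finite alphabets, Cuff [7] showed that shared randomness can always be traded for a finite rate of communication. One might therefore expect a version of DQL that needs no seed.

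We show that there is none, and determine what is achievable instead.

- **Exact realization.** On a bounded metric space, a private mechanism can be realized with finitely many sent and shared bits either for every $\ell>1$ or for no finite $\ell$. A separability condition decides which (Theorem 6). The Laplace mechanism fails the condition in every dimension and norm (Corollary 7).
- **Utility.** For scalar data, the obstruction remains if we ask only for database privacy and a small mean squared error. The number of bits diverges as the error approaches its optimum (Theorem 4(a)). For $\ell=1$, adding Laplace noise and then quantizing is optimal to leading order.
- **Approximate realization.** Even a constant total variation error requires $\Theta(n\log n)$ bits for $n$ entries. We find the leading constant for all errors $\delta$, with a change of regime at $\delta=1/n$ (Theorem 4(b)).
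- **Finite precision.** For data on a grid, each extra bit of input precision costs asymptotically $\kappa$ bits (Theorem 4(c)). This covers ordinary differential privacy for counts.

The last three results assume i.i.d. entries with a continuous positive density on a fixed bounded interval. The bounds are attained without shared randomness. For $\ell>1$ they are also approached with messages of $O(n)$ bits, so they give the amount of shared randomness that a short message requires.

We now compare with earlier work on limited shared randomness. Feldman and Talwar [6] compress local randomizers approximately under computational assumptions. Lower bounds on shared randomness for estimation tasks, such as those in [9], are driven by the dimension or the alphabet size. The closest converse we know is due to Bang and Lee [10]. They show that a certain 128-bit randomized response needs at least 124 bits without shared randomness, if the privacy level must be preserved exactly. Our bounds allow an arbitrarily large fixed loss of privacy, and diverge already for one scalar. In the other direction, Hillebrand et al. [11] obtain the Laplace mechanism on integer data by post-processing the discrete Laplace mechanism. Corollary 7 shows that no discrete metric-private mechanism can do this for real data.

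The obstruction is the corner of the Laplace density. The Hilbert transform of its derivative diverges logarithmically at zero. Decoder privacy bounds the derivative of the likelihood of each transcript. By a theorem of Zygmund [13], the Hilbert transform of a bounded function is large only on an exponentially small set. The transcript must confine the output to such a set, and this takes many bits. Zygmund's exponent $\pi/2$ gives exactly the right constant.

Our constructions use the telescoping idea of DQL [1] and the decomposition of Laplace noise that underlies gradual release [12]. The separability condition is in the spirit of the classical distinction between nuclear and integral operators [14].

**Remark 1.** The results are statistical, and concern pure metric privacy. They do not exclude outputs that are computationally indistinguishable from Laplace noise, and they are not an attack on the decoder privacy of DQL. The metric also matters. Under the discrete metric, which gives ordinary local differential privacy, Theorem 6 shows that the Laplace mechanism on a bounded interval needs no shared randomness.

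### Notations

Vectors are in boldface, and $\log$ has base 2. Let $f_\mu(z)=\frac\mu2e^{-\mu|z|}$ and $f=f_1$, and let $Z$ have density $f$. For a real function $u$ on a metric space, $\mathrm{Lip}(u)$ is its Lipschitz constant and $\|u\|:=\max\{\sup|u|,\mathrm{Lip}(u)\}$. Note that $\|uv\|\le2\|u\|\|v\|$. Constants $C$ and those hidden in $O(\cdot)$ may depend on fixed parameters, but never on $n,\gamma,\delta,r,s$ or on the mechanism under analysis.

## 2. Preliminaries

### 2.1. Metric Privacy

**Definition 2** ([3]). A mechanism $(P_x)_{x\in\mathcal X}$ on a metric space $(\mathcal X,d)$ is *$\lambda\cdot d$-private* if $P_x(E)\le e^{\lambda d(x,x')}P_{x'}(E)$ for all $x,x'$ and all events $E$.

For a countable output, this says that each likelihood $a_w(x)=P_x(\{w\})$ either vanishes identically or has $\mathrm{Lip}(\ln a_w)\le\lambda$. On $\mathbb R^n$ we use $d(\mathbf x,\mathbf x')=\|\mathbf x-\mathbf x'\|_1$ unless stated otherwise. Applying a $\lambda\cdot d$-private scalar mechanism independently to each entry is then $\lambda\cdot d$-private.

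### 2.2. Random Rounding

Let $\mathrm{tri}(z)=\max\{1-|z|,0\}$. For a step $r>0$, let $\langle y\rangle$ be a random integer with $\mathbb P(\langle y\rangle=k)=\mathrm{tri}(y/r-k)$. Then $r\langle y\rangle$ has mean $y$ and lies within $r$ of $y$.

### 2.3. The Conjugate Poisson Kernel

For $0<s\le1/2$, define
$$Q_s(z):=\frac{z}{\pi(z^2+s^2)},\qquad \psi_s(z):=Q_s'(z)=\frac{s^2-z^2}{\pi(z^2+s^2)^2}.$$
Convolution with $Q_s$ is the Hilbert transform smoothed at scale $s$. By scaling, $\|\psi_s\|_1=O(s^{-1})$, $\|\psi_s\|_2^2=O(s^{-3})$ and $\|\psi_s\|_\infty=O(s^{-2})$.

The Fourier transform of $\psi_s$ is $|\xi|e^{-s|\xi|}$. For $|z|\le s$ we have $|1-\cos\xi z|\le s|\xi|$, and hence
$$(\psi_s*f)(z)=\frac1\pi\int_0^\infty\frac{\xi e^{-s\xi}\cos\xi z}{1+\xi^2}\,d\xi=\frac1\pi\ln\frac1s+O(1).\tag{1}$$
Since $Q_s$ is odd and $|Q_s(z)|\le1/(\pi|z|)$, splitting the convolution at $|z|=1$ gives
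$$\|Q_s*u\|_\infty\le(2\,\mathrm{Lip}(u)+\|u\|_1)/\pi.\tag{2}$$

## 3. Problem Formulation

We use the setting of [1], but count the shared random bits. Both parties have unlimited local randomness.

**Definition 3.** In a *finite mechanism*, the user holds $x$, and the user and the decoder have a shared stream of fair bits. At each step, either the user sends a bit or both parties read the next shared bit. The bits sent and read so far determine the type of the next step and when to stop. The process stops almost surely. The *transcript* $W$ is the string of all bits sent and read, and $|W|$ is its length. The decoder generates $\hat X$ from $W$ and its local randomness.

The mechanism is $\lambda\cdot d$-private *against the decoder* if $x\mapsto W$ is $\lambda\cdot d$-private, and *against the database* if $x\mapsto\hat X$ is.

The unread shared bits are independent of the data and $W$, so they reveal nothing further. The definition covers every scheme with a discrete message and a discrete shared variable $U$, since $U$ can be generated from at most $H(U)+2$ fair bits on average [15]. It does not cover DQL, whose encoder has access to a real dither. Our lower bounds use only that $W$ is private, that its values form a prefix-free set, and that $\hat X$ depends on the data only through $W$.

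For the quantitative results, rescale the data so that $\epsilon=1$. Fix $\ell\ge1$, $L>0$ and a continuous positive density $p$ on $[0,L]$. Let $\mathbf X$ have $n$ i.i.d. entries with density $p$. The *rate* of a mechanism is $\mathbb E|W|/n$. Define
$$\kappa(\mu):=\frac1{\mu^2}\mathbb P\Big(X_1+\frac Z\mu\in[0,L]\Big)=\frac1{2\mu}\int_0^L\!\!\int_0^Lp(x)e^{-\mu|x-y|}\,dx\,dy,\tag{3}$$
and $\kappa:=\kappa(\ell)$. For uniform data, $\kappa=\ell^{-2}\big(1-\frac{1-e^{-\ell L}}{\ell L}\big)$, which tends to $\ell^{-2}$ for long intervals.

Let $m(y):=\mathbb E[X_1\mid X_1+Z=y]$ and $D_0:=\mathbb E(X_1-m(X_1+Z))^2$. This is the least mean squared error of any $1\cdot d$-private scalar mechanism (see [4], or (10) below).

**Theorem 4.** *Let $R$ be the infimum of the rates of finite mechanisms that are $\ell\cdot d$-private against the decoder and meet the stated requirement.*

*(a) Let $n=1$. Require $1\cdot d$-privacy against the database and $\mathbb E(\hat X-X)^2\le D_0+\gamma$. Then, as $\gamma\to0$,*
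$$R=\Big(\frac\kappa2+o(1)\Big)\log\frac1\gamma.$$

*(b) Let $0<\delta<1$. Require that, for every $\mathbf x\in[0,L]^n$, the law of $\hat{\mathbf X}$ is within total variation distance $\delta$ of that of $\mathbf x+\mathbf Z$, where $\mathbf Z$ has i.i.d. entries with density $f$. Then, as $h\to0$, uniformly in $n$ and $\delta$,*
$$R=\big((1-\delta)\kappa+o(1)\big)\log\frac1h,\qquad h:=\max\Big\{\Big(\frac{\delta^2}n\Big)^{1/3},\Big(\frac\delta n\Big)^{1/2}\Big\}.$$

*(c) Let $r=L/N$ for an integer $N$. Let the input set be $\{0,r,\dots,L\}^n$, and compute the rate for the data $(r\langle X_i\rangle)_i$. Require that $\hat{\mathbf X}$ has exactly the law of $\mathbf x+\mathbf Z$ for every input. Then, as $r\to0$, uniformly in $n$,*
$$R=(\kappa+o(1))\log\frac1r.$$

*All three expressions are attained without shared randomness. If $\ell>1$ and $\kappa'>\kappa$, they are also attained, with $\kappa'$ in place of $\kappa$, by mechanisms that send only $O(n)$ bits on average.*

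Dividing the data by $r$ turns (c) into a statement about $n$ counts in $\{0,\dots,N\}$. The counts are released by the usual $r$-differentially private Laplace mechanism, with $\ell r$-differential privacy against the decoder.

The upper bounds are proved in Section 5. The lower bounds are proved in Section 6 and the Appendix.

## 4. Exact Realization by Dyadic Decomposition

We first isolate a telescoping step like the one in DQL. It turns approximations of a likelihood into an exact decomposition with private pieces.

**Lemma 5.** *Let $0<\eta\le1/4$. Let $a>0$ and $a^{(1)},a^{(2)},\dots$ be functions on a metric space with $\|a^{(t)}/a-1\|\le\eta4^{-t}$. Put $F_t=1-2^{-t}$ and*
$$g_t:=F_ta^{(t)}-F_{t-1}a^{(t-1)},\qquad t\ge1,$$
*where the second term is zero for $t=1$. Then $\sum_tg_t=a$, $\ \frac12\le 2^tg_t/a\le\frac32$, and $\mathrm{Lip}(\ln g_t)\le\mathrm{Lip}(\ln a)+4\eta$.*

*Proof.* The sum telescopes. With $u_t=a^{(t)}/a-1$, we have $g_t=2^{-t}a(1+v_t)$, where $v_t=2^t(F_tu_t-F_{t-1}u_{t-1})$. Hence $\|v_t\|\le2\eta\le1/2$ and $\mathrm{Lip}(\ln(1+v_t))\le4\eta$. ∎

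Let $\mathcal X$ be a bounded metric space, fix $x_0\in\mathcal X$, and let $(P_x)$ be $\epsilon\cdot d$-private. We call $(P_x)$ *separable* if the densities $\rho_y(x)=\frac{dP_x}{dP_{x_0}}(y)$ can be chosen so that the functions $\rho_y$ on $\mathcal X$ have finite norm $\|\cdot\|$ and form a separable set in this norm.

**Theorem 6.** *For an $\epsilon\cdot d$-private mechanism on a bounded metric space, the following are equivalent.*

1. *It is realized exactly by a finite mechanism that is $\lambda\cdot d$-private against the decoder for some $\lambda<\infty$.*
2. *It is separable.*
3. *For every $\lambda>\epsilon$, it is realized exactly by a finite mechanism without shared randomness that is $\lambda\cdot d$-private against the decoder.*

*Proof.* Clearly 3 implies 1.

Assume 1. Then $P_x=\sum_wa_w(x)\Lambda_w$, where $a_w>0$ is the likelihood of the transcript $w$ and $\Lambda_w$ is the law of the output given $w$. Let $b_w=d\Lambda_w/dP_{x_0}$, so that $\sum_wa_w(x_0)b_w(y)=1$ for almost every $y$. Privacy and boundedness give $\|a_w\|\le\max\{1,\lambda\}e^{\lambda\,\mathrm{diam}\mathcal X}a_w(x_0)$. Therefore $\rho_y:=\sum_wb_w(y)a_w$ converges in norm for almost every $y$. Set $\rho_y=1$ otherwise. These densities lie in the closed span of countably many functions, which proves 2.

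Assume 2, and let $\mathcal V$ be the closed span of the $\rho_y$. Define
$$\mathcal K:=\{u\in\mathcal V:\ u(x_0)=1,\ u(x)\le e^{\epsilon d(x,x')}u(x')\text{ for all }x,x'\}.$$
Each constraint is closed and holds for $\rho_y$ almost everywhere. Since $\mathcal V$ is separable, countably many of the constraints already define $\mathcal K$ (the Lindelöf property). So $\rho_y\in\mathcal K$ almost everywhere. Separability also shows that the norm on $\mathcal V$ can be computed from countably many points of $\mathcal X$. So $y\mapsto\|u-\rho_y\|$ is measurable for $u\in\mathcal V$.

Let $(u_j)$ be dense in $\mathcal K$, let $C_1=\sup_{u\in\mathcal K}\|1/u\|<\infty$, and let $\eta=\min\{1,\lambda-\epsilon\}/4$. Let $j_t(y)$ be the first $j$ with $\|u_j-\rho_y\|\le\eta4^{-t}/(2C_1)$, and put $j_0=0$. Apply Lemma 5 to $a=\rho_y$ and $a^{(t)}=u_{j_t(y)}$.

The piece $g_t$ depends on $y$ only through $w=(t,j_{t-1}(y),j_t(y))$. Call it $g_w$, and let $E_w$ be the corresponding set of $y$. The user sends $w$ with probability $P_{x_0}(E_w)g_w(x)$, and the decoder samples from $P_{x_0}(\cdot\mid E_w)$. The resulting measure has density $\sum_tg_t(x)=\rho_y(x)$ with respect to $P_{x_0}$. It therefore equals $P_x$, and in particular the message probabilities sum to one. Privacy follows from Lemma 5. ∎

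**Corollary 7.** *Let $\mathcal X$ be a closed ball of positive radius in $\mathbb R^n$ with any norm. Let $\varphi$ be a positive density with $\ln\varphi$ Lipschitz. Adding noise with density $\varphi$ can be realized exactly by a finite mechanism, with some finite level of decoder privacy, if and only if $\varphi$ is continuously differentiable.*

*Proof.* Let $\mathcal X$ have center $0$ and radius $2\varrho$, and take $\rho_y(x)=\varphi(y-x)/\varphi(y)$. If $\varphi$ is continuously differentiable, then $y\mapsto\rho_y$ is continuous in norm, so its range is separable.

Conversely, any separable choice of densities agrees with this one for almost every $y$, by continuity in $x$. So the functions $\varphi(y-\cdot)$ form a separable set once a null set of $y$ is removed. Fix $\eta>0$ and a ball $\mathcal B$ of radius $\varrho$. Cover the separable set by countably many balls of diameter at most $\eta$. This yields a set $E\subseteq\mathcal B$ of positive measure with $\|\varphi(y-\cdot)-\varphi(y'-\cdot)\|\le\eta$ for $y,y'\in E$.

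Since $y-\mathcal X\supseteq\mathcal B$, the function $\varphi(\cdot+v)-\varphi$ is $\eta$-Lipschitz on $\mathcal B$ for all $v\in E-E$. By Steinhaus's theorem, $E-E$ contains a neighborhood of $0$. Hence $\nabla\varphi(\cdot+v)\to\nabla\varphi$ in $L^\infty(\mathcal B)$ as $v\to0$. The mollifications of $\nabla\varphi$ then converge uniformly on $\mathcal B$, so $\nabla\varphi$ is continuous there. ∎

This excludes the Laplace mechanism, the planar Laplace mechanism of geo-indistinguishability [16], and every density proportional to the exponential of a negative norm. For smooth noise, such as logistic noise, a bounded expected length is enough.

**Lemma 8.** *Let $\varphi$ be a positive density on $\mathbb R$ with a finite first moment, such that $(\ln\varphi)'$ is Lipschitz and bounded by $1$ in absolute value. For every $\ell>1$, adding this noise to $x\in[0,L]$ can be realized exactly without shared randomness, with $\ell\cdot d$-privacy against the decoder and expected length $O(1)$.*

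*Proof.* For each $y$, let $a(x)=\varphi(y-x)$ and $a^{(t)}(x)=\varphi(c4^{-t}j-x)$, where $j=\lfloor4^ty/c\rfloor$. Both $\ln(a^{(t)}/a)$ and its derivative are $O(c4^{-t})$. For a small constant $c$, Lemma 5 applies with $\eta=\min\{1,\ell-1\}/4$.

The cells are nested, so $g_t=g_{t,j}$ depends on $y$ only through $j$. The user sends $(t,j)$ with probability $c4^{-t}g_{t,j}(x)$, and the decoder outputs a uniform point $y$ of $c4^{-t}[j,j+1)$. The joint density of $(t,y)$ is $g_{t,j}(x)\le\frac322^{-t}\varphi(y-x)$, and its sum over $t$ is $\varphi(y-x)$. Elias codes [18] describe $(t,j)$ in $O(t+\log(1+|y|))$ bits, which has bounded mean. ∎

## 5. Proposed Privacy Mechanism

Laplace noise is a mixture of a sharper Laplace noise and a smooth noise. For $\mu>1$, taking Fourier transforms gives the identity used in [12],
$$f=\mu^{-2}f_\mu+(1-\mu^{-2})\varphi,\qquad\varphi:=f*f_\mu.\tag{4}$$
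We have $|\varphi'|=|f'*f_\mu|\le\varphi$ and $|\varphi''|=|f'*f_\mu'|\le\mu\varphi$, so Lemma 8 applies to $\varphi$. Only the sharp component needs a fine quantizer.

The *split Laplace mechanism* has a step $r=L/N$ and a parameter $\mu\in[1,\ell]$. For vectors it is applied to each entry independently.

> **Algorithm 1** (split Laplace mechanism, input $x\in[0,L]$)
>
> 1. The user chooses *sharp* with probability $\mu^{-2}$ and *smooth* otherwise, and sends the choice.
> 2. *Sharp.* The user draws $K=\langle x+Z/\mu\rangle$ and reports whether $K<0$, $0\le K\le N$ or $K>N$. In the middle case it also sends $K$, which we call a *long message*. Otherwise the decoder redraws $K$ from its conditional law.
> 3. *Smooth.* The parties use Lemma 8 for $\varphi$. The decoder obtains $y$ and sets $K=\langle y\rangle$.

The decoder can redraw $K$ in step 2 without knowing $x$. Indeed, on each side of $[0,L]$, $f_\mu(y-x)$ is a function of $y$ times a function of $x$.

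**Proposition 9.** *In Algorithm 1, $K$ has the law of $\langle x+Z\rangle$. The mechanism is $\ell\cdot d$-private against the decoder, and its rate is at most $\kappa(\mu)\log(1/r)+O(1)$.*

*Proof.* The law of $K$ follows from (4). The sharp message is a post-processing of $x+Z/\mu$, and the smooth message is private by Lemma 8. A long message has $\log N+O(1)$ bits. It requires $X+Z/\mu\in[-r,L+r]$, so it is sent with probability at most $\kappa(\mu)+O(r)$. ∎

*Proof of the upper bounds in Theorem 4, without shared randomness.* Take $\mu=\ell$.

(a) The decoder outputs $m(rK)$. In law this is a post-processing of $X+Z$, which gives database privacy. The function $m$ is Lipschitz (see the Appendix). By orthogonality, the error is $D_0+\mathbb E(m(X+Z)-m(r\langle X+Z\rangle))^2\le D_0+Cr^2$. Take $r$ of order $\sqrt\gamma$.

(b) The decoder outputs $r(K+V)$, where $V$ is independent with density $\mathrm{tri}$. The output density is
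$$\hat f_x(y)=\int J(y,y')f(y'-x)\,dy',\qquad J(y,y')=\frac1r\sum_k\mathrm{tri}\Big(\frac yr-k\Big)\mathrm{tri}\Big(\frac{y'}r-k\Big).$$
Here $J(y,\cdot)$ is a probability density with mean $y$, supported within $2r$ of $y$. Taylor's theorem away from the corner, and the Lipschitz bound near it, give
$$|\hat f_x(y)-f(y-x)|\le Cf(y-x)\big(r^2+r\mathbf 1\{|y-x|\le2r\}\big).$$
One entry thus has total variation error $O(r^2)$ and $\chi^2$-divergence $O(r^3)$. Relative entropy is additive and at most the $\chi^2$-divergence. By the union bound and Pinsker's inequality, the error for $n$ entries is at most $\delta_1=C\min\{nr^2,\sqrt{nr^3}\}$.

Take $N=\lceil L\ln(1/h)/h\rceil$. Since either $nh^2=\delta$ or $\sqrt{nh^3}=\delta$, we get $\delta_1=o(\delta)$. Finally, with probability $\delta-\delta_1$ and independently of the data, the user sends only a flag and the decoder outputs $\mathbf 0$. The total error is at most $\delta$, and the rate is as claimed.

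(c) For $x$ on the grid, $y\mapsto f_\mu(y-x)$ solves $u''=\mu^2u$ between consecutive grid points. Hence, as in [11],
$$f_\mu(y-x)=\sum_{k\in\mathbb Z}f_\mu(kr-x)\beta(y-kr),\qquad\beta(z)=\frac{\sinh(\mu\max\{r-|z|,0\})}{\sinh\mu r}.$$
In the sharp branch, draw $K=k$ with probability $\|\beta\|_1f_\mu(kr-x)$ and transmit it as before. The decoder adds noise with density $\beta/\|\beta\|_1$ to $rK$. In the smooth branch, the decoder outputs $y$ without rounding. The output is exact by (4). The sharp likelihoods have $\mu$-Lipschitz logarithms, and the rate bound of Proposition 9 is unchanged. ∎

We next replace almost all bits of a long message by shared bits. Letting $\mu$ be close to $\ell$ in the following proposition proves the last claim of Theorem 4.

**Proposition 10.** *If $1<\mu<\ell$, the above mechanisms can be implemented with $O(1)$ sent bits per entry on average. The output law, the $\ell\cdot d$-privacy against the decoder, and the rate bound $\kappa(\mu)\log(1/r)+O(1)$ are preserved.*

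*Proof.* The long message $k\in\{0,\dots,N\}$ has likelihood $a_k(x)=r\alpha(kr-x)$. The function $\alpha$ is a multiple of $f_\mu$ or of a local average of $f_\mu$. Uniformly in small $r$, it is bounded below on $[-L,L]$, and $\alpha$ and $\alpha'$ have bounded variation. Put
$$S=\sum_ka_k,\qquad S_{q,k}=q\sum_{k'\equiv k\ (\mathrm{mod}\ q)}a_{k'}.$$
Every finitely supported sequence satisfies $|q\sum_{k'\equiv k}b_{k'}-\sum_{k'}b_{k'}|\le q\sum_{k'}|b_{k'+1}-b_{k'}|$. Apply this to $a_k(x)$ and $a_k'(x)$. Since $S$ is bounded below, we obtain $\|S/S_{q,k}-1\|\le Cqr$ whenever $qr$ is small. For $q=1$ this norm is zero.

Let $q_t$ be the largest power of 2 not exceeding $\max\{1,c4^{-t}/r\}$. For a small constant $c$, Lemma 5 applies to $a_k$ and $a_k^{(t)}=a_kS/S_{q_t,k}$. It gives pieces $g_{t,k}$ with $\mathrm{Lip}(\ln g_{t,k})\le\ell$.

The functions $a_k^{(t)}$ sum to $S/q_t$ over each residue class modulo $q_t$. So do the $a_k^{(t-1)}$, because $q_t$ divides $q_{t-1}$. Hence, for every residue $u$,
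$$\sum_{k\equiv u\ (\mathrm{mod}\ q_t)}g_{t,k}=2^{-t}S/q_t.$$
In place of a long message, the user announces $t$, with overall probability $2^{-t}S(x)$. The parties read a uniform residue $u$ from $\log q_t$ shared bits. The user picks $k\equiv u$ with probability proportional to $g_{t,k}(x)$, and sends $\lfloor k/q_t\rfloor$ in $O(t)$ bits.

The transcript $(t,k)$ has probability $g_{t,k}(x)$, so it is private. The law of $k$ is unchanged because $\sum_tg_{t,k}=a_k$. Finally, $t$ has mean 2. ∎

## 6. Lower Bounds

Fix $\lambda\ge1$ and let $\omega(y)=\int_0^Lp(x)e^{-\lambda|x-y|}dx$. Fix a smooth function $\chi$ with compact support in $(0,L)$ and $0\le\chi\le\omega$. Fix $0<\theta<\pi/(2\lambda)$. By (3),
$$\sup_{\chi,\theta}\ \frac\theta\pi\int\chi=\kappa(\lambda).\tag{5}$$

Let $\mathbf X-W-\mathbf Y$ be a Markov chain with $\mathbf Y\in\mathbb R^n$. Assume that $W$ takes values in a prefix-free set and is $\lambda\cdot d$-private on $[0,L]^n$. We test for the corner using
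$$T_i:=\frac{\chi(X_i)}{p(X_i)}\psi_s(Y_i-X_i),\qquad A_i:=\mathbb E[T_i\mid W,\mathbf Y,X_1,\dots,X_{i-1}].$$
Write $T=\sum_iT_i$ and $A=\sum_iA_i$. Let $\nu$ be the standard Cauchy distribution.

**Lemma 11.** *Let $\mathcal E$ be an event such that, for a constant $C_0$,*
$$\mathbb P(\mathcal E,\ \mathbf X\in d\mathbf x,\ \mathbf Y\in d\mathbf y)\le C_0^n\,p^{\otimes n}(d\mathbf x)\,\nu^{\otimes n}(d\mathbf y).\tag{6}$$
*Then $\theta\,\mathbb E[A\mathbf 1_{\mathcal E}]\le\mathbb E|W|\ln2+O(n)$.*

*Proof.* Write the conditional density of $X_i$ given $(W,X_1,\dots,X_{i-1})$ as $p(x)a(x)$. The function $a$ is proportional to the likelihood of $W$ averaged over the later entries, so $\mathrm{Lip}(\ln a)\le\lambda$. Therefore $1=\int pa\ge a(y)\omega(y)$ for $y\in[0,L]$, and
$$a\le e^{\lambda L},\qquad\chi a\le1,\qquad|\chi a'|\le\lambda.\tag{7}$$
By the Markov property, conditioning also on $\mathbf Y$ does not change this density. Applying (2) to $\chi'a$, we get
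$$A_i=(\psi_s*(\chi a))(Y_i)=(Q_s*(\chi a'))(Y_i)+O(1).\tag{8}$$

We now use the classical proof of Zygmund's inequality [13]. Let $g=\theta\chi a'$, so that $|g|\le\theta\lambda<\pi/2$. On the upper half-plane define
$$\Phi(\zeta)=\frac{\mathrm i}\pi\int\frac{g(x)}{\zeta-x}\,dx.$$
The real part of $\Phi$ is the Poisson integral of $g$, so it lies in $[-\theta\lambda,\theta\lambda]$. Also $\mathrm{Im}\,\Phi(y+\mathrm is)=(Q_s*g)(y)$. The function
$$\mathrm{Re}\,e^{-\mathrm i\Phi}=e^{\mathrm{Im}\,\Phi}\cos(\mathrm{Re}\,\Phi)$$
is bounded and harmonic on $\mathrm{Im}\,\zeta\ge s$. Poisson's formula at $\mathrm i(1+s)$, where $|\Phi|\le\|g\|_1/\pi\le L/2$, gives
$$\cos(\theta\lambda)\int e^{Q_s*g}\,d\nu\le e^{L/2}.$$

For fixed $(w,\mathbf x)$, the term $A_i$ depends on $\mathbf y$ only through $y_i$. Hence $\int e^{\theta A(w,\mathbf x,\mathbf y)}\nu^{\otimes n}(d\mathbf y)\le C^n$. By (6) and Kraft's inequality,
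$$\mathbb E\big[\mathbf 1_{\mathcal E}2^{-|W|}e^{\theta A}\big]\le\sum_w2^{-|w|}(C_0C)^n\le(C_0C)^n.$$
We may assume $C_0C\ge1$. The claim follows from $z\le e^z$ with $z=\theta A-|W|\ln2-n\ln(C_0C)$. ∎

*Proof of the lower bound in Theorem 4(c).* Fix $\lambda>\ell$, and regard the random rounding of $\mathbf X$ as part of the encoder. In each entry, the likelihood of a transcript is then the linear interpolation of its values on the grid. Neighboring values have ratio at most $e^{\ell r}$. As in [1], its logarithm therefore has Lipschitz constant at most $(e^{\ell r}-1)/r$, which is below $\lambda$ for small $r$.

Take $\mathbf Y=\hat{\mathbf X}$ and $s=r$. Condition (6) holds for the sure event, since $f(y-x)$ is at most a constant times the Cauchy density for $x\in[0,L]$. Rounding moves each entry by at most $s$, so (1) gives
$$\mathbb EA=\mathbb ET=\frac n\pi\Big(\int\chi\Big)\ln\frac1r+O(n).$$
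Apply Lemma 11 and (5), and let $\lambda\downarrow\ell$. ∎

*Proof of the lower bound in Theorem 4(b).* Take $\lambda=\ell$, $\mathbf Y=\hat{\mathbf X}$ and $s=h\ln(1/h)$. Couple $\mathbf Y$ with an exact Laplace output $\mathbf Y^*=\mathbf X+\mathbf Z$ so that $\mathcal E=\{\mathbf Y=\mathbf Y^*\}$ has probability at least $1-\delta$. This event satisfies (6). Let $T^*$ be the statistic computed from $\mathbf Y^*$. By (1),
$$\mathbb ET^*=\frac n\pi\Big(\int\chi\Big)\ln\frac1s+O(n).$$

Put $M=T-A$ and $M^*=T^*-\mathbb ET^*$. Both have mean zero, and $T=T^*$ on $\mathcal E$. Therefore
$$\mathbb E[A\mathbf 1_{\mathcal E}]=\mathbb P(\mathcal E)\,\mathbb ET^*+\mathbb E[(M-M^*)\mathbf 1_{\mathcal E^c}].\tag{9}$$

Each of $M$ and $M^*$ is a sum of $n$ martingale differences bounded by $b=Cs^{-2}$. Their conditional variances are at most $Cs^{-3}$. For $M^*$ this holds because $f$ is bounded. For $M$ it follows from (7), since the conditional second moment of $T_i$ is
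$$\int\frac{\chi(x)^2}{p(x)}a(x)\psi_s(Y_i-x)^2dx\le\sup(\chi/p)\,\|\psi_s\|_2^2.$$

Freedman's inequality [17] bounds the probability that such a sum exceeds $\tau$ in absolute value by $2\exp(-\tau^2/(2v+2b\tau/3))$, where $v=Cns^{-3}$. For a large constant $C'$ and
$$\tau=C'\big(\sqrt{ns^{-3}}+s^{-2}\big)\ln(1/s),$$
this is at most $2s^2$. Both sums are at most $nb$ in absolute value. So the last term of (9) has absolute value at most $2\delta\tau+O(n)$.

The definition of $h$ gives $\delta^2\le nh^3$ and $\delta\le nh^2$. Hence
$$\delta\tau\le C'n\big((h/s)^{3/2}+(h/s)^2\big)\ln(1/s)=O(n).$$
Thus $\mathbb E[A\mathbf 1_{\mathcal E}]\ge(1-\delta)\frac n\pi(\int\chi)\ln(1/s)-O(n)$. Lemma 11 and (5) complete the proof. ∎

In part (a) the output law is not prescribed. We must first show that a nearly optimal error forces the corner to appear. This is done in the Appendix.

## 7. Conclusion and Discussions

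It was observed in [1] that decoder privacy requires local randomness. We have shown that, for exact Laplace noise on real data with a finite message, it also requires unlimited shared randomness. When shared bits are counted, the optimal cost is given to leading order by Theorem 4. For uniform data on a long interval, relaxing decoder privacy by a factor $\ell$ reduces this cost by a factor of about $\ell^2$. No fixed relaxation makes it bounded.

Theorem 4(a) concerns scalars, and we make no claim that its cost adds up over the entries of a vector. We also leave open the sharp constants for the Euclidean Laplace mechanism, for which Corollary 7 gives only impossibility.

## 8. Appendix: Proof of the Lower Bound in Theorem 4(a)

Take $\lambda=\ell$ and fix $\chi,\theta$ as in Section 6. Choose $z_0>0$ and a compact interval $I\subset(0,L)$ that contains the $2z_0$-neighborhood of the support of $\chi$. Write $\mathbb P_x$ for probability given $X=x$.

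**Step 1: reparametrizing the output.** For $x,z\in[0,L]$ let $k_x(z)=p(z)e^{-|z-x|}$, so that $m(x)=\int zk_x(z)dz/\int k_x$. Define
$$B(x):=\int_x^Lk_x(z)(z-m(x))\,dz=\int_0^xk_x(z)(m(x)-z)\,dz.$$
For $0<x<L$, one of the two integrands is positive, so $B(x)>0$. Differentiating gives $m'=2B/\int k_x$. Thus $m$ is Lipschitz and strictly increasing on $[0,L]$. It is constant on each side of this interval.

Let $p(x)c(x)$ be the posterior density of $X$ given the output. By database privacy, we may choose $c$ with $|c'|\le c$. Then $c(x)e^x$ is nondecreasing and $c(x)e^{-x}$ is nonincreasing. By the likelihood ratio order, the posterior mean lies in $[m(0),m(L)]$.

Replacing $\hat X$ by this mean preserves both privacy guarantees and does not increase the error. We may therefore assume $\hat X=m(Y)$ with $Y\in[0,L]$. From now on, $c$ is the random function associated with $Y$. It satisfies $c\le e^L$, and $\mathbb P_x(Y\in E)=\mathbb E[\mathbf 1\{Y\in E\}c(x)]$. Define the *slack*
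$$\sigma(x):=c(x)+\mathrm{sgn}(x-Y)c'(x)\in[0,2e^L],\qquad\bar\sigma(x):=\mathbb E\sigma(x).$$

**Step 2: a small excess error forces a small slack.** Let
$$\Delta=(z-m(y))^2-(z-m(x))^2=2(m(x)-m(y))(z-m(x))+(m(x)-m(y))^2.$$
Define $G_y(x)=\int_x^Lk_x(z)\Delta\,dz$ for $x\ge y$, and $G_y(x)=-\int_0^xk_x(z)\Delta\,dz$ for $x\le y$.

The function $G_y$ vanishes at $0$, $y$ and $L$. The second form of $\Delta$ shows that it has the sign of $x-y$ and that $|G_y(x)|\ge2B(x)|m(x)-m(y)|$. Differentiating on either side of $y$ gives
$$|G_y(x)|-G_y'(x)=p(x)(x-m(y))^2-u(x),$$
where $u(x)=p(x)(x-m(x))^2+2m'(x)B(x)$ does not depend on $y$.

Set $y=Y$, multiply by $c(x)$, integrate by parts and take expectations. Since $\mathbb Ec(x)=1$,
$$\mathbb E(X-m(Y))^2=\int_0^Lu+\mathbb E\int_0^L|G_Y(x)|\sigma(x)\,dx.\tag{10}$$
For the Laplace output clipped to $[0,L]$, we have $c(x)\propto e^{-|x-Y|}$ and $\sigma=0$. Hence $\int u=D_0$, and $D_0$ is the minimum error.

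For our mechanism, the last term of (10) is at most $\gamma$. For $x\in I$ and all $y\in[0,L]$ we have $|G_y(x)|\ge|x-y|/C$, because $B$ and $m'$ are bounded below near $I$. Splitting at $|x-Y|=\sqrt\gamma$ gives
$$\int_I\bar\sigma\le\frac{C\gamma}{\sqrt\gamma}+4e^L\sqrt\gamma=O(\sqrt\gamma).\tag{11}$$

**Step 3: the corner appears.** For almost every $x$, we have $\mathbb Ec'(x)=0$ and $c'(x)=\mathrm{sgn}(x-Y)(\sigma(x)-c(x))$. Therefore
$$|\mathbb P_x(Y>x)-1/2|\le\bar\sigma(x)/2.\tag{12}$$
For fixed $t$, the function $H(x)=\mathbb P_x(Y>t)$ satisfies $|H'-H|\le\bar\sigma$ on $x<t$. Solve this differential inequality with $t=x+z$, and use (12) at $t$. For each $0<z\le z_0$ and almost every $x$ in the support of $\chi$,
$$\Big|\mathbb P_x(Y>x+z)-\frac{e^{-z}}2\Big|\le\frac{\bar\sigma(x+z)}2+\int_x^{x+z}\bar\sigma.$$
The same argument applies to $\mathbb P_x(Y<x-z)$. By (11), for $0<z\le z_0$,
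$$\Gamma(z):=\int\chi(x)\,\mathbb P_x(|Y-x|>z)\,dx=e^{-z}\int\chi+O(\sqrt\gamma).\tag{13}$$

Let $s=\sqrt\gamma\ln(1/\gamma)$ and $\tilde Y=Y+sV$, where $V\sim\nu$ is independent. Define $T$ and $A$ as in Section 6 for the chain $X-W-\tilde Y$. Averaging over $V$ replaces $\psi_s$ by $\psi_{2s}$. Integrating by parts and applying (2) to $\chi'c$, we obtain
$$\begin{aligned}\mathbb EA=\mathbb ET&=\mathbb E\int Q_{2s}(Y-x)\chi(x)c'(x)\,dx+O(1)\\&=\mathbb E\int Q_{2s}(|Y-x|)\chi(x)(c(x)-\sigma(x))\,dx+O(1).\end{aligned}$$
The term with $\sigma$ is $O(\sqrt\gamma/s)$ by (11). The term with $c$ equals $\int_0^\infty\psi_{2s}(z)\Gamma(z)dz$. Use (13) on $(0,z_0]$, and note that $\int_{z_0}^\infty|\psi_{2s}|=O(1)$. With (1), this gives
$$\mathbb EA=\Big(\int\chi\Big)(\psi_{2s}*f)(0)+O(1)=\frac1\pi\Big(\int\chi\Big)\ln\frac1s+O(1).\tag{14}$$

**Step 4: the output is spread out.** Consider the cells $J=[js,(j+1)s)$ that meet the $z_0$-neighborhood of the support of $\chi$. Let $J^+$ be the union of $J$ and its two neighbors. For small $\gamma$, it lies in $I$.

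Take $x_1$ in the left neighbor and $x_2$ in the right one. Probabilities of events about $Y$ are 1-Lipschitz in $x$. So, for almost all such $x_1,x_2$, (12) gives
$$\mathbb P_{x_1}(Y\in J)\le\mathbb P_{x_1}(Y>x_1)-\mathbb P_{x_1}(Y>x_2)\le3s+\frac{\bar\sigma(x_1)+\bar\sigma(x_2)}2.$$
Averaging over $x_1,x_2$ and using database privacy, for every $x$,
$$\mathbb P_x(Y\in J)\le e^L\Big(3s+\frac1s\int_{J^+}\bar\sigma\Big).$$
Call $J$ *light* if $\int_{J^+}\bar\sigma\le s^2$, and *heavy* otherwise. A light cell has probability at most $4e^Ls$. By (11), the heavy cells have total probability $O(\sqrt\gamma/s)=O(1/\ln(1/\gamma))$.

Let $\mathcal E$ be the event that $Y$ lies in a light cell. The density of $sV$ changes by a bounded factor over distance $s$. So, given $X=x$, the density of $\tilde Y$ restricted to $\mathcal E$ is at most
$$C\int_I\frac{s\,dt}{(y-t)^2+s^2}=O\Big(\frac1{1+y^2}\Big).$$
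Thus (6) holds.

By (8), $\mathbb E[A\mid W,Y]=(\psi_{2s}*(\chi a))(Y)$. This is $O(1)$ when $Y$ is at distance at least $z_0$ from the support of $\chi$. It is always $O(\ln(1/s))$, since it equals $(Q_{2s}*(\chi a)')(Y)$ and $(\chi a)'$ is bounded and supported in $[0,L]$. Hence $\mathbb E[A\mathbf 1_{\mathcal E^c}]=O(1)$.

Lemma 11 and (14) now give
$$\mathbb E|W|\ge\frac\theta\pi\Big(\int\chi\Big)\log\frac1s-O(1).$$
Since $\log(1/s)=(\frac12-o(1))\log(1/\gamma)$, the claim follows from (5). ∎
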